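# Escape Dimension: A Converse to Gordon's Theorem for Random Projection of Non-Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Random projection lets federated clients enforce agreement on $m$ numbers instead of $n$. However, clients that optimize against the projection matrix can agree in the projected space while their models remain far apart. To exclude this, the kernel of the matrix must miss the set of possible disagreement directions. Gordon's escape theorem gives a sufficient value of $m$, which is tight for convex cones but can be far too large for other sets.

We determine the required $m$, up to universal constant factors, for a Gaussian matrix and every compact subset $S$ of the unit sphere. It is the *escape dimension* $D$: the least $d$ for which the infimum of $\sum_i w(S_i)^d$ over countable covers of $S$ is at most $d^{d/2}$, where $w$ is Gaussian width. For $m\ge CD$, the kernel misses $S$ with probability at least $1-2^{-m}$. For $m\le cD$, it meets $S$ with probability at least $1-e^{-cD}$. We also prove upper and lower bounds on the intersection probability, allow approximate agreement, and derive a dimension-free form of the Marstrand–Mattila projection theorem.

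## 1. Introduction

Federated learning trains a model across clients that keep their data locally, and sending full parameter vectors is one of its main costs. FedRP (Najafi et al., 2025) reduces this cost by replacing the consensus constraints $\mathbf w_i=\bar{\mathbf z}$ with $A\mathbf w_i=\bar{\mathbf z}$, where $A$ is a shared Gaussian matrix with $m\ll n$ rows. Its authors show that two *fixed* models with close projections are probably close to each other.

That guarantee applies to a freshly drawn matrix. It does not apply to the matrix in the constraint, because the clients choose their models after seeing it. The constraint enforces consensus only if no admissible large difference $\mathbf w_i-\mathbf w_j$ lies in $\ker A$. Choosing $m$ therefore leads to a geometric question: how many Gaussian rows are needed for the kernel to miss a given set of directions?

The answer is known for convex cones. Sets of well-trained neural networks need not be convex. They may have many components, with different structure at different scales. For such sets, Gaussian width and Hausdorff dimension each give a sufficient number of rows, and both can be much too large. This paper shows that combining the two gives a condition that is also necessary. The contributions are as follows.

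1. We introduce a Hausdorff-type content in which Gaussian width replaces diameter. For every compact set of directions, it bounds the probability of meeting the kernel from above and below. The lower bound uses a slightly larger exponent, which cannot be avoided.
2. We locate the escape threshold of every compact set up to universal constants, for exact or approximate agreement. This determines the projection dimension at which one Gaussian constraint enforces consensus to a given accuracy on a compact model class.
3. We deduce dimension-free bounds on the mean volume of a Gaussian projection of any compact set. We also show that the threshold is a bi-Lipschitz invariant up to constants.

## 2. Related Work

Gordon (1988) proved that slightly more than $w(S)^2$ Gaussian rows suffice for the kernel to miss $S$. This bound underlies the analysis of convex recovery by Chandrasekaran et al. (2012). Amelunxen et al. (2014) proved a matching converse for convex cones, and Oymak and Tropp (2018) extended that phase transition to other matrix distributions. These converses use convexity, and they must: a finite set can have large width, yet one row suffices to miss it.

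In geometric measure theory, the projection theorems of Marstrand (1954), Kaufman (1968) and Mattila (1975) use Hausdorff dimension to decide whether the intersection probability is positive. They do not locate the point at which it becomes large. Ibiapina et al. (2026) recently proved a sharp inequality for one row in terms of the volume of $S$. Our sets may have volume zero.

Our result is closer in form to the majorizing measure theorem (Talagrand, 1987), which characterizes Gaussian suprema on arbitrary sets. Mourtada (2023) obtained a related characterization of Gaussian minimax regret through local widths and covering numbers. There is also a parallel with expectation thresholds (Frankston et al., 2021; Park and Pham, 2024), where a union bound explains a threshold up to a logarithmic factor. Here the loss is a constant. To our knowledge, the escape threshold of a general compact set has not been characterized before.

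The proof borrows several ideas. Howroyd (1995) constructed Frostman measures by the Hahn–Banach theorem, Kaufman (1968) applied energy integrals to projections, and Fernique (1976) studied optimal couplings of a Gaussian process with a measure on its index set. Our final amplification step derives a shadow inequality from a spectral bound, as Rossman (2019) did over finite fields. The new ingredient is Lemma A.3, which uses one optimal transport map to turn Gaussian width into Euclidean separation at all scales simultaneously.

## 3. Methodology

Throughout, $A$ is an $m\times n$ matrix with independent $\mathcal N(0,1)$ entries, so the FedRP matrix is $A/\sqrt m$. We write $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive universal constants, and $c_\varepsilon,C_\varepsilon$ depend only on $\varepsilon$. Their values may change between occurrences.

### 3.1. Projected Consensus

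Let $\mathcal W\subset\mathbb R^n$ be a compact set of admissible models, and let $0<\eta\le\operatorname{diam}\mathcal W$. The directions of disagreements of size at least $\eta$ form the compact set

$$S_\eta=\left\{\frac{\mathbf w-\mathbf w'}{|\mathbf w-\mathbf w'|}:\ \mathbf w,\mathbf w'\in\mathcal W,\ |\mathbf w-\mathbf w'|\ge\eta\right\}.$$

**Definition 1** (Failure probability). *For a nonempty compact $S\subset\mathbb S^{n-1}$ and a tolerance $b\ge0$, let*

$$q_m(S,b)=\Pr\Big[\min_{x\in S}|Ax|\le b\Big].$$

For $b=0$, this is the probability that $\ker A$ meets $S$. It is non-increasing in $m$ for every $b$.

### 3.2. Escape Dimension

The Gaussian width of a nonempty bounded set $F$ is $w(F)=\mathbb E\sup_{x\in F}\langle g,x\rangle$, where $g\sim\mathcal N(0,I_n)$. It is translation invariant and vanishes on single points.

**Definition 2** (Width content). *For a nonempty compact $S\subset\mathbb R^n$, $s\ge1$ and $b\ge0$, let*

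$$H_s(S,b)=\inf\Big(\sum_i\big(b+w(S_i)\big)^s\Big)^{1/s},$$

*where the infimum is over finite or countable covers of $S$ by nonempty subsets $S_i$.*

The content is non-increasing in $s$ and is at most $b+w(S)$.

**Definition 3** (Escape dimension). *$D(S,b)$ is the least positive integer $d$ such that $H_d(S,b)\le\sqrt d$.*

### 3.3. When Projected Consensus Implies Consensus: A Two-Sided Guarantee

**Theorem 3.1** (Intersection probability). *For every nonempty compact $S\subset\mathbb S^{n-1}$, $b\ge0$, $m\ge1$ and $\varepsilon\in(0,1]$,*

$$c_\varepsilon\min\left\{1,\frac{H_{(1+\varepsilon)m}(S,b)}{\sqrt m}\right\}\ \le\ q_m(S,b)^{1/m}\ \le\ C\,\frac{H_m(S,b)}{\sqrt m}.$$

The proof is in Appendix A. The upper bound is a union bound over a cover. The lower bound shows that no other argument can do substantially better, apart from the change of exponent.

For the lower bound, we first find a probability measure that gives little mass to every set of small width. We then bias this measure toward points that an auxiliary Gaussian matrix moves far. Clusters of tiny diameter but large width become spread out in the image, which allows a second moment argument to succeed.

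**Theorem 3.2** (Escape threshold). *Let $S\subset\mathbb S^{n-1}$ be nonempty and compact, let $b\ge0$, and put $D=D(S,b)$. Then*

$$q_m(S,b)\le\left(\frac{CD}{m}\right)^{m/2}\quad\text{for }m\ge D,$$

$$q_m(S,b)\ge1-e^{-cD}\quad\text{for }1\le m\le cD.$$

The proof is in Appendix B. Applying the theorem to $S_\eta$ answers the question from the introduction.

**Corollary 3.3** (Projection dimension for consensus). *Let $\mathcal W$ and $\eta$ be as in Section 3.1, and put $D=D(S_\eta,b)$. Consider the property*

$$|A\mathbf w-A\mathbf w'|>b\,|\mathbf w-\mathbf w'|\quad\text{for all }\mathbf w,\mathbf w'\in\mathcal W\text{ with }|\mathbf w-\mathbf w'|\ge\eta.$$

*It holds with probability at least $1-2^{-m}$ if $m\ge CD$. It fails with probability at least $1-e^{-cD}$ if $1\le m\le cD$.*

For $b=0$, the property says that models in $\mathcal W$ with equal projections are less than $\eta$ apart. This covers any number of clients, even if they choose their models after seeing $A$.

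### 3.4. Geometric Analysis

**Corollary 3.4** (Dimension-free projection theorem). *For every nonempty compact $T\subset\mathbb R^n$, $m\ge1$ and $\varepsilon\in(0,1]$,*

$$c_\varepsilon\frac{H_{(1+\varepsilon)m}(T,0)}{\sqrt m}\ \le\ \big(\mathbb E\operatorname{vol}_m(AT)\big)^{1/m}\ \le\ C\,\frac{H_m(T,0)}{\sqrt m}.$$

**Corollary 3.5** (Comparison principle). *If $S\subset\mathbb S^{n-1}$ is nonempty and compact, and $\varphi:S\to\mathbb S^{n'-1}$ is $L$-Lipschitz with $L\ge1$, then $D(\varphi(S),b)\le\lceil L^2\rceil D(S,b)$.*

Both are proved in Appendix C. By Theorem 3.2, distorting the distances in $S$ by a bounded factor changes its threshold by a bounded factor, whatever the ambient dimension.

## 4. Worked Examples

In this section $b=0$.

### 4.1. The Classical Criteria

The cover with one piece gives $D\le\max\{1,\lceil w(S)^2\rceil\}$. This is Gordon's bound up to a constant.

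At the other extreme,

$$\operatorname{diam}F/\sqrt{2\pi}\le w(F)\le\sqrt n\operatorname{diam}F.$$

Hence $H_s(S,0)>0$ exactly when $S$ has positive $s$-dimensional Hausdorff measure. Theorem 3.1 therefore gives $q_m=0$ when $\dim_HS<m$, and $q_m>0$ when $\dim_HS>m$.

### 4.2. A Set with Many Small Components

Let $r=2^{-\sqrt k}/\sqrt k$, and consider

$$S=\Big\{\big(\sqrt{1-r^2}\,u,\ ry\big):\ u\in\{\pm k^{-1/2}\}^k,\ y\in\mathbb S^{k-1}\Big\}.$$

Both $w(S)^2$ and $\dim_HS$ are of order $k$. However, each of the $2^k$ pieces with fixed $u$ has width at most $2^{-\sqrt k}$. Thus $D\le\lceil\sqrt k\rceil$, and $O(\sqrt k)$ rows suffice.

### 4.3. Sensitivity to the Exponent

The four-corner Cantor set in the plane has positive one-dimensional Hausdorff measure, while almost all its projections have length zero (see Mattila, 1995). Corollary 3.4 is therefore false with $\varepsilon=0$, and so is Theorem 3.1, from which it follows.

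## 5. Conclusion

For compact sets of directions, a union bound over pieces of small Gaussian width explains the escape threshold up to a universal constant. This gives a converse to Gordon's theorem without convexity. It also identifies how many rows a Gaussian constraint needs to enforce consensus on a given model class.

Three limitations remain. First, the constants are not optimized, and we give no algorithm for estimating $D$. Second, the results concern one draw of a Gaussian matrix. Third, below the threshold we prove that an undetected disagreement exists, but not that a particular training algorithm will find it. We make no claim about the convergence or privacy of FedRP.

## Appendix A. Proof of Theorem 3.1 (Intersection Probability)

We use the following standard facts. Vershynin (2018) is a general reference for the concentration and comparison inequalities.

- **(F1) Concentration.** An $R$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2R^2/2}$. Each tail at distance $Ry$ from the mean has probability at most $e^{-y^2/2}$.
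- **(F2) Sudakov.** For $d\ge1$, a bounded set $F$ is covered by at most $e^d$ subsets of diameter at most $Cw(F)/\sqrt d$.
- **(F3) Comparison.** If $\varphi$ is $L$-Lipschitz on $F$, then $w(\varphi(F))\le Lw(F)$. Also, $\mathbb E\sup_F|Ax|\le w(F)+\sqrt m\sup_F|x|$.
- **(F4) Small balls.** For $\xi\sim\mathcal N(0,I_m)$,
$$(c\min\{1,r/\sqrt m\})^m\le\Pr[|\xi|\le r]\le(Cr/\sqrt m)^m.$$
By Anderson's inequality and scaling, $\Pr[|u+\sigma\xi|\le r]\le\sigma^{-m}\Pr[|\xi|\le r]$ for all $u$ and $0<\sigma\le1$.
- **(F5) Caps.** Independent uniform $\theta,\theta'\in\mathbb S^{M-1}$ satisfy $\Pr[|\theta-\theta'|\le r]\le(Cr)^{M-1}$ and $\Pr[|\langle\theta,\theta'\rangle|>r]\le2e^{-Mr^2/2}$.
- **(F6) Hypercontractivity** (Nelson, 1973). The operator $T_\tau f(u)=\mathbb Ef(\tau u+\sqrt{1-\tau^2}\,\xi)$ satisfies $\|T_\tau f\|_2\le\|f\|_{1+\tau^2}$ under Gaussian measure, for $0\le\tau\le1$.
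- **(F7) Transport** (Brenier, 1991; McCann, 1995). Every compactly supported probability measure on $\mathbb R^n$ is the law of $\nabla\psi(g)$ for a convex $\psi:\mathbb R^n\to\mathbb R$.

The first lemma bounds the contribution of one piece of a cover.

**Lemma A.1** (One piece). *For nonempty $F\subset\mathbb S^{n-1}$,*

$$\Pr\Big[\inf_{x\in F}|Ax|\le b\Big]\le\left(\frac{C(b+w(F))}{\sqrt m}\right)^m.$$

*Proof.* By (F2), cover $F$ by at most $e^m$ subsets of diameter at most $r=Cw(F)/\sqrt m$. The claim is trivial if $r>1$, so assume $r\le1$.

Fix one subset $F'$ and a point $z\in F'$. Let $P$ be the projection onto $z^\perp$. Every $x\in F'$ satisfies $\langle x,z\rangle\ge1/2$ and $|Px|\le r$. Hence $\inf_{F'}|Ax|\le b$ implies

$$|Az|\le2(b+Y),\qquad Y=\sup_{x\in F'}|APx|.$$

The variable $Y$ is independent of $Az$. By (F3) and (F1), $(\mathbb EY^m)^{1/m}\le w(F)+Cr\sqrt m\le Cw(F)$. Apply (F4) conditionally on $Y$, and sum over the subsets. ∎

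The second lemma turns large content into a measure that gives little mass to sets of small width.

**Lemma A.2** (Frostman lemma for width). *Let $d\ge1$ be an integer, $\varepsilon\in(0,1/2]$, $s=(1+\varepsilon)d$ and $s_1=(1+2\varepsilon)d$. If $0<H\le c_\varepsilon H_{s_1}(S,b)$, there is a Borel probability measure $\nu$ on $S$ such that*

$$\nu(F)\le\left(\frac{b+w(F)}{H}\right)^s\quad\text{for every nonempty Borel }F\subset S.\tag{A.1}$$

*Proof.* For $f\in C(S)$, define

$$p(f)=\inf\Big\{\sum_i y_i\,(b+w(F_i))^s:\ y_i\ge0,\ f\le\sum_i y_i1_{F_i}\Big\},$$

using countable families of nonempty subsets of $S$. This functional is sublinear and vanishes on nonpositive functions. The Hahn–Banach and Riesz theorems give a positive measure $\nu_0$ of mass $p(1)$ with $\int f\,d\nu_0\le p(f)$.

The $r$-neighborhood of $F$ has width at most $w(F)+r\sqrt n$. Using continuous cutoffs and letting $r\to0$ gives $\nu_0(F)\le(b+w(F))^s$. It therefore suffices to prove $H_{s_1}(S,b)\le C_\varepsilon p(1)^{1/s}$.

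Fix $u>e\,p(1)^{1/s}$. Take a nearly optimal weighted cover and split its sets using (F2). This gives sets $F_i$, weights $y_i$ and positive numbers $\omega_i$ such that

$$\sum_i y_i1_{F_i}\ge1,\qquad b+w(F_i)\le\omega_i,\qquad\operatorname{diam}F_i\le\frac{C\omega_i}{\sqrt d},\qquad\sum_i y_i\omega_i^s\le u^s.$$

The sets with $\omega_i>2u$ have total weight at most $1/2$. For $k\ge0$, put $u_k=2^{1-k}u$, and let level $k$ consist of the indices with $u_k/2<\omega_i\le u_k$. Its total weight is at most $2^{ks}$, and its sets have diameter at most $r_k=Cu_k/\sqrt d$.

Let $p_k=1/(4(k+1)^2)$, and let $V_k$ be the set of points that receive weight at least $p_k$ from level $k$. Since $\sum_kp_k<1/2$, the sets $V_k$ cover $S$. A subset of $V_k$ with pairwise distances greater than $r_k$ has at most $N_k=2^{ks}/p_k$ points. So $V_k$ is covered by at most $N_k$ pieces $P=V_k\cap B(z,r_k)$, where $B$ denotes a closed ball.

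For such a piece and $t>0$,

$$\exp\Big(t\sup_{x\in P}\langle g,x-z\rangle\Big)\le\sum_i\frac{y_i}{p_k}\exp\Big(t\sup_{x\in F_i\cap P}\langle g,x-z\rangle\Big),$$

where the sum is over level-$k$ sets that meet $P$. Jensen's inequality and (F1) give

$$e^{tw(P)}\le N_k\exp\big(t(u_k-b)+t^2r_k^2/2\big).$$

Optimizing over $t$ yields $b+w(P)\le u_k+r_k\sqrt{2\ln N_k}\le C\sqrt{k+1}\,u_k$. Since $1-s/s_1\ge\varepsilon/2$,

$$H_{s_1}(S,b)\le C\sum_kN_k^{1/s_1}\sqrt{k+1}\,u_k\le Cu\sum_k(k+1)^{5/2}2^{-k\varepsilon/2}\le C_\varepsilon u.\qquad∎$$

The measure $\nu$ may still have enormous Euclidean energy, because a set of tiny diameter can have large width. The next lemma removes this obstacle.

**Lemma A.3** (Transport tilt). *Let $d,\varepsilon,s$ be as in Lemma A.2. Suppose that $\nu$ satisfies (A.1) and that $b\le H/8$. Put*

$$M=6d,\quad h=\frac H{\sqrt d},\quad h_+=\max\{1,h\},\quad\delta=\frac b{\sqrt d},\quad\tau_0=\sqrt{\varepsilon/8}.$$

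*Let $G$ be a standard Gaussian $M\times n$ matrix, and let $Jx=(x,Gx/\sqrt d)$. There are measures $\mu_{G,\theta}$ on $S$, measurable in $G$ and $\theta\in\mathbb S^{M-1}$, with the following properties. Here $\mu_G$ denotes their average over uniform $\theta$.*

1. *$\mathbb E\mu_G(S)\ge1/2$, and $\mathbb E[\mu_{G,\theta}(S)\mu_{G,\theta'}(S)]\le16$ for all $\theta,\theta'$.*
2. *For $\mu_{G,\theta}$-almost every $x$, there is $a\in[\tau_0h/8,\,h_+]$ with $|Jx-(0,a\theta)|\le12$.*
3. *The energy satisfies*
$$\mathbb E\iint\frac{d\mu_G(x)\,d\mu_G(x')}{(\delta+|Jx-Jx'|)^d}\le\left(\frac{C_\varepsilon}{h}\right)^d.$$

*Proof.*

*Step 1: the transport potential.* By (F7), choose $\psi$ so that $X(g)=\nabla\psi(g)$ has law $\nu$. Then $\psi$ is $1$-Lipschitz. Its convex conjugate satisfies $\psi(g)\ge\langle g,x\rangle-\psi^*(x)$, with equality at $x=X(g)$. For a closed $B\subset S$ with $\nu(B)>0$, define

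$$\psi_B(g)=\sup_{x\in B}\big(\langle g,x\rangle-\psi^*(x)\big),\qquad v_B(x)=\psi^*(x)+\mathbb E\psi_B(g)\quad(x\in B).$$

We have $\psi_B\le\psi$, with equality when $X(g)\in B$. In particular, $\psi_S=\psi$. Write $v=v_S$, which is finite $\nu$-almost everywhere.

Since $\mathbb E\psi_B\ge-\psi^*(x)$ for $x\in B$, the function $v_B$ is nonnegative. If $v_B(x)\le u$, then $\langle g,x\rangle\le\psi_B(g)-\mathbb E\psi_B+u$. So the set of these $x$, if nonempty, has width at most $u$. By (A.1),

$$\nu\{x\in B:v_B(x)\le u\}\le\big((b+u)/H\big)^s.\tag{A.2}$$

Suppose that $B\subset B(z,R)$. Whenever $X(g)\in B$,

$$\langle g,X(g)-z\rangle=v_B(X(g))+\Delta(g),\tag{A.3}$$

where $\Delta(g)=\psi_B(g)-\langle g,z\rangle-\mathbb E\psi_B$ is $R$-Lipschitz and has mean zero.

Finally, $\psi-\psi_B$ is $2$-Lipschitz and vanishes with probability at least $\nu(B)$. By (F1),

$$v(x)\le v_B(x)+2\sqrt{2\ln(1/\nu(B))}\qquad(x\in B).\tag{A.4}$$

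*Step 2: the tilted measures.* Let $j(x)$ be the least integer $j\ge0$ with $v(x)\le2^jh_+\sqrt d$. Put $S^j=\{x:j(x)=j\}$, $\tau_j=2^{-j}\tau_0$ and $\tau(x)=\tau_{j(x)}$. For $f\ge0$, define

$$\mu^0_{G,\theta}(f)=\sum_{j\ge0}T_{\tau_j}\big[(f1_{S^j})\circ X\big](G^\top\theta).$$

Set $\lambda=2\tau_0^2=\varepsilon/4$. We claim that, for every $\theta$,

$$\big(\mathbb E\,\mu^0_{G,\theta}(f)^2\big)^{1/2}\le4\,\|f\|_{L^1(\nu)}^{1-\lambda}\|f\|_{L^2(\nu)}^{\lambda}.\tag{A.5}$$

Assume $\nu(f)>0$, and let $\lambda_j=2\tau_j^2=4^{-j}\lambda$ and $\pi_j=\nu(f1_{S^j})/\nu(f)$. By (F6), Hölder's inequality and $\|\cdot\|_1\le\|\cdot\|_2$, the $j$th summand has $L^2$ norm at most

$$\|f1_{S^j}\|_1^{1-\lambda_j}\|f\|_2^{\lambda_j}\le\pi_j^{1-\lambda_j}\|f\|_1^{1-\lambda}\|f\|_2^\lambda.$$

If $\pi_j\ge4^{-j}$, then $\pi_j^{1-\lambda_j}\le2\pi_j$. Otherwise $\pi_j^{1-\lambda_j}\le2^{-j}$. Summing proves (A.5).

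For fixed $j$ and $\theta$, the vector $g=\tau_jG^\top\theta+\sqrt{1-\tau_j^2}\,\xi$ is standard Gaussian. The matrix $G-\tau_j\theta g^\top$ is independent of $g$, and its columns are independent with law $\mathcal N(0,I_M-\tau_j^2\theta\theta^\top)$. Therefore, for measurable $\Phi\ge0$,

$$\mathbb E\int\Phi(G,x)\,d\mu^0_{G,\theta}(x)=\mathbb E\,\Phi\big(\tau(X)\theta g^\top+N,\ X\big).\tag{A.6}$$

Here $X=X(g)$ and, given $g$, the columns of $N$ are independent centered Gaussians with covariance at most $I_M$.

*Step 3: heavy balls.* For $k\ge1$, let $t_k=2^{-k}h$ and $\rho_k=2\sqrt k\,t_k$. Call $x\in S$ *$k$-heavy* if $\nu(B(x,\rho_k))>2^{-ks}$, and *$k$-light* otherwise.

Let $Z_k$ be a maximal set of $k$-heavy points with pairwise distances greater than $2\rho_k$. Then $|Z_k|\le2^{ks}$. For $z\in Z_k$, put $B_{k,z}=S\cap B(z,3\rho_k)$ and $v_{k,z}=v_{B_{k,z}}$. By (A.4),

$$v\le v_{k,z}+4\sqrt{kd}\quad\text{on }B_{k,z}.\tag{A.7}$$

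If $|x-x'|\le t_k$ and one of the two points is $k$-heavy, then both lie in a common $B_{k,z}$.

*Step 4: truncation.* Let $\mu_{G,\theta}$ be the restriction of $\mu^0_{G,\theta}$ to the points $x$ such that $v(x)>H/8$,

$$|Gx-\tau(x)v(x)\theta|\le11\sqrt d,\tag{A.8}$$

and, for every $k\ge1$ and $z\in Z_k$ with $x\in B_{k,z}$,

$$|G(x-z)-\tau(x)v_{k,z}(x)\theta|\le66k\,2^{-k}H.\tag{A.9}$$

We estimate the removed mass using (A.6). By (A.2), the first condition fails with probability at most $1/4$.

By (A.3), the vector in (A.9) equals $\tau(X)\Delta(g)\theta+N(X-z)$. Put $R=3\rho_k$ and $y=4\sqrt{kd}$. By (F1), the probability that $X\in B_{k,z}$ and this vector has norm greater than $R(\sqrt M+2y)$ is at most $3e^{-8kd}$. Moreover, $R(\sqrt M+2y)\le66k2^{-k}H$. The same argument with $B=S$, $z=0$, $R=1$ and $y=4\sqrt d$ handles (A.8).

The expected removed mass is therefore at most

$$\frac14+3e^{-8d}+3\sum_{k\ge1}2^{ks}e^{-8kd}<\frac12.$$

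Together with (A.5), this proves assertion 1. Assertion 2 follows from (A.8) and the definition of $j(x)$, with $a=\tau(x)v(x)/\sqrt d$.

*Step 5: close pairs.* Fix $k\ge1$ with $t_k\ge\delta$, that is, $b/H\le2^{-k}$. We bound

$$P_k=\mathbb E\,(\mu_G\otimes\mu_G)\{(x,x'):|Jx-Jx'|\le t_k\}.$$

First consider pairs in which both points belong to the set $\mathcal L$ of $k$-light points. The Gaussian kernel can be written as

$$K(x,x')=e^{-d|x-x'|^2/t_k^2}=\int_{\mathbb R^n}f_y(x)f_y(x')\,dy,$$

where $f_y(x)$ is a positive constant times $e^{-2d|x-y|^2/t_k^2}$. In particular, $\int f_y(x)^2dy=1$. For $x\in\mathcal L$,

$$\int K(x,x')\,d\nu(x')\le2^{-ks}+e^{-4kd}\le2\cdot2^{-ks}.$$

Inequality (A.5) also holds for $\mu_G$, by Minkowski's inequality. Using it and then Hölder's inequality, the light pairs contribute at most

$$e^d\int\mathbb E\,\mu_G(f_y1_{\mathcal L})^2dy\le16e^d\Big(\int\nu(f_y1_{\mathcal L})^2dy\Big)^{1-\lambda}\Big(\int\nu(f_y^2)\,dy\Big)^\lambda\le32e^d\,2^{-ks(1-\lambda)}.$$

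Every remaining pair lies in some $B_{k,z}$. Fix $\theta\ne\theta'$, and suppose that $x$ and $x'$ survive the truncations for $\theta$ and $\theta'$, respectively. Put $\alpha=\tau(x)v_{k,z}(x)$ and $\alpha'=\tau(x')v_{k,z}(x')$. Since $|G(x-x')|\le2^{-k}H$, inequality (A.9) gives

$$|\alpha\theta-\alpha'\theta'|\le133k\,2^{-k}H.$$

For nonnegative $\alpha,\alpha'$, we have $\max\{\alpha,\alpha'\}\,|\theta-\theta'|\le2|\alpha\theta-\alpha'\theta'|$. Hence

$$\alpha,\alpha'\le\beta H,\qquad\beta=\frac{266k\,2^{-k}}{|\theta-\theta'|}.$$

By the definition of $j(x)$ and (A.7),

$$2^{j(x)}\le1+\frac{2v(x)}{h_+\sqrt d}\le9\sqrt k+\frac{2v_{k,z}(x)}H.$$

It follows that $\tau_0v_{k,z}(x)\le9\sqrt k\,\beta H+2\beta v_{k,z}(x)$, and the same holds for $x'$. If $\beta\le\tau_0/4$, both points therefore lie in

$$F_z=\{u\in B_{k,z}:v_{k,z}(u)\le18\sqrt k\,\beta H/\tau_0\}.$$

By (A.2) and $b/H\le2^{-k}\le\beta$, we have $\nu(F_z)\le Q^s$, where $Q=19\sqrt k\,\beta/\tau_0$. If $\beta>\tau_0/4$, take $F_z=S$. The same bound holds because $Q\ge1$.

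In both cases, $F_z$ does not depend on $G$. So (A.5) and the Cauchy–Schwarz inequality give

$$\sum_{z\in Z_k}\mathbb E\big[\mu_{G,\theta}(F_z)\mu_{G,\theta'}(F_z)\big]\le16\cdot2^{ks}Q^{(2-\lambda)s}.$$

Since $(2-\lambda)s\le3d$ and $M-1\ge5d$, fact (F5) implies $\mathbb E|\theta-\theta'|^{-(2-\lambda)s}\le C^d$. Average over $\theta,\theta'$ and add the light pairs. Using $s(1-\lambda)\ge(1+\varepsilon/2)d$, we obtain

$$P_k\le\big(C_\varepsilon k^5\,2^{-k(1+\varepsilon/2)}\big)^d.\tag{A.10}$$

*Step 6: summation.* Pairs with $\delta+|Jx-Jx'|>h/2$ contribute at most $16(2/h)^d$ to the expected energy. If $t_{k+1}<\delta+|Jx-Jx'|\le t_k$, then $t_k\ge\delta$, so (A.10) applies. These pairs contribute at most $(C_\varepsilon k^52^{-k\varepsilon/2}/h)^d$. When $\delta=0$, the diagonal has mass zero because $P_k\to0$. Summing over $k$ proves assertion 3. ∎

The last lemma converts the energy bound into an intersection probability.

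**Lemma A.4** (Second moment). *In the setting of Lemma A.3, let $\sigma(x,x')$ be the sine of the angle between $Jx$ and $Jx'$. Put $\kappa=\min\{1/\sigma,\ Ch_+/\delta\}$ for a sufficiently large $C$, with $1/0=\infty$. Then, for $1\le m\le d$,*

$$q_m(S,b)\ge\Big(4\,\mathbb E\iint\kappa^m\,d\mu_G\,d\mu_G\Big)^{-1}.$$

*Moreover,*

$$\mathbb E\iint\kappa^d\,d\mu_G\,d\mu_G\le(C_\varepsilon h_+^2/h)^d.$$

*Proof.* By assertion 2 of Lemma A.3, $|Jx|\le L:=13h_+$ for $\mu_G$-almost every $x$.

Let $\Gamma=(\Gamma_1,\Gamma_2)$ be an independent standard Gaussian $m\times(n+M)$ matrix. Given $\Gamma_2$, the columns of $\Gamma J=\Gamma_1+\Gamma_2G/\sqrt d$ are independent centered Gaussians with covariance $\Lambda=I+\Gamma_2\Gamma_2^\top/d\succeq I$. Thus $A=\Lambda^{-1/2}\Gamma J$ is standard Gaussian, and $|Ax|\le|\Gamma Jx|$ for all $x$.

Suppose first that $b>0$, and define

$$Y=\int\frac{1\{|\Gamma Jx|\le b\}}{\Pr_\Gamma[|\Gamma Jx|\le b]}\,d\mu_G(x).$$

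Then $\mathbb EY\ge1/2$ and $q_m\ge\Pr[Y>0]\ge(\mathbb EY)^2/\mathbb EY^2$.

Fix $G$, and consider the joint probability of the events for $x$ and $x'$, divided by the product of their probabilities. Conditioning on $\Gamma Jx$ and using (F4) bounds this ratio by $\sigma^{-m}$. The ratio is also at most $1/\Pr[|\xi|\le b/L]$. This is at most $(Ch_+/\delta)^m$, because $b/\sqrt m\ge\delta$ and $\delta\le L$. The first claim follows.

For $b=0$, use a tolerance $b'>0$ and only the bound $\sigma^{-m}=\kappa^m$. Then let $b'\downarrow0$. The minimum over the compact set $S$ is attained, so $q_m(S,b')\downarrow q_m(S,0)$.

For the second claim, choose a real $t$ with $|Jx-tJx'|\le L\sigma$. The first $n$ coordinates give $|1-|t||\le L\sigma$. Hence $\min_\pm|Jx\pm Jx'|\le L(1+L)\sigma$, and

$$\kappa^d\le(Ch_+^2)^d\sum_\pm\big(\delta^2+|Jx\pm Jx'|^2\big)^{-d/2}.$$

The function $(\delta^2+|u|^2)^{-d/2}$ is a positive mixture of Gaussian kernels. These have nonnegative Fourier transforms, so the double integral with the plus sign is at most the one with the minus sign. Assertion 3 of Lemma A.3 completes the proof. ∎

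**Proof of Theorem 3.1.** The upper bound follows from Lemma A.1 and a union bound.

For the lower bound, assume $H_{(1+\varepsilon)m}(S,b)>0$. Apply Lemma A.2 with $d=m$, with $\varepsilon/2$ in place of $\varepsilon$, and with

$$H=\min\{\sqrt m,\ c_\varepsilon H_{(1+\varepsilon)m}(S,b)\}.$$

If $b>H/8$, a single point of $S$ gives $q_m\ge(cH/\sqrt m)^m$ by (F4). Otherwise Lemma A.4 applies with $h_+=1$ and gives $q_m\ge(c_\varepsilon H/\sqrt m)^m$. ∎

## Appendix B. Proof of Theorem 3.2 (Escape Threshold)

Write $q_m=q_m(S,b)$. We first show that a probability with a sufficiently small exponential rate can be amplified by deleting rows.

We use the following inequality of Borell (1985). Let $\xi,\zeta$ be independent standard normal variables. If an indicator $f$ has Gaussian mean $\Pr[\xi>z]$, then for $0\le\varrho\le1$,

$$\langle f,T_\varrho f\rangle\le\Pr\big[\xi>z,\ \varrho\xi+\sqrt{1-\varrho^2}\,\zeta>z\big].$$

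**Lemma B.1** (Amplification). *There is a universal $\eta_0>0$ such that, if $m_0\ge8$ and $q_{m_0}\ge e^{-\eta_0m_0}$, then $q_m\ge1-e^{-\eta_0m_0}$ for all $1\le m\le m_0/2$.*

*Proof.* Fix $m\ge2$ with $0<q_m<1$. Let $f(A)$ be the indicator of $\min_S|Ax|\le b$, and let $\phi$ be its conditional expectation given the first $m-1$ rows. The function $\phi$ vanishes unless those rows satisfy the corresponding event. Therefore

$$q_{m-1}-q_m\ge\mathbb E[\phi(1-\phi)]=q_m-\|\phi\|_2^2.\tag{B.1}$$

For $\theta\in\mathbb S^{m-1}$, put $Q_\theta=I-\theta\theta^\top$. Let $\Pi$ be conditional expectation given $Q_\theta A$, averaged over uniform $\theta$. Since $f$ is invariant under left rotations, $\|\phi\|_2^2=\langle f,\Pi f\rangle$.

On the Hermite polynomials of degree $k$, identified with symmetric tensors, $\Pi$ acts as the self-adjoint operator $\Pi_k=\mathbb E(Q_\theta\otimes I_n)^{\otimes k}$. Let $P$ be a product of $\ell$ independent copies of $Q_\theta$. Let $\varrho=\sqrt{1-\theta_1^2}$, where $\theta_1$ is the first coordinate of $\theta$. Using $\|P\|\le\sum_i|Pe_i|$ and rotation invariance,

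$$\|\Pi_k\|^\ell=\|\Pi_k^\ell\|\le\mathbb E\|P\|^k\le m^k\,\mathbb E|Pe_1|^k=m^k(\mathbb E\varrho^k)^\ell.$$

Letting $\ell\to\infty$ gives $\|\Pi_k\|\le\mathbb E\varrho^k$. Since $T_\varrho$ multiplies degree $k$ by $\varrho^k$, we obtain $\|\phi\|_2^2\le\mathbb E\langle f,T_\varrho f\rangle$.

Put $\bar q=\min\{q_m,1-q_m\}=\Pr[\xi>z]$, where $z\ge0$, and put $u_m=\sqrt{\ln(1/\bar q)}$. Apply Borell's inequality to $f$ or $1-f$. By (B.1),

$$q_{m-1}-q_m\ge\Pr\big[\xi>z,\ \varrho\xi+|\theta_1|\zeta\le z\big]\ge\Pr[\zeta\le-1]\,\Pr\big[z<\xi\le z+|\theta_1|\big].$$

By the Paley–Zygmund inequality, $|\theta_1|\ge1/(2\sqrt m)$ with probability at least $c$. The Gaussian hazard rate is increasing and is at least $cu_m$ at $z$. Thus

$$q_{m-1}-q_m\ge c\,\bar q\,\min\{1,u_m/\sqrt m\}.\tag{B.2}$$

Define $U_m=-u_m$ if $q_m\le1/2$, and $U_m=u_m$ otherwise, with $U_m=\infty$ when $q_m=1$. Since $u_m\ge\sqrt{\ln2}$, taking logarithms in (B.2) gives

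$$U_{m-1}\ge U_m+c'/\sqrt m\quad\text{whenever }|U_m|\le\sqrt m,$$

for a universal $c'>0$. This includes a step that crosses probability $1/2$, where $U$ increases by at least $2\sqrt{\ln2}$.

Choose $\eta_0\le1/2$ with $2\sqrt{\eta_0}/c'\le1/4$. Starting from $U_{m_0}\ge-\sqrt{\eta_0m_0}$, we reach $U\ge\sqrt{\eta_0m_0}$ after deleting at most $m_0/4+1\le m_0/2$ rows. Monotonicity of $q_m$ finishes the proof. ∎

**Proof of Theorem 3.2.** For $m\ge D$, we have $H_m\le H_D\le\sqrt D$. The first claim follows from Theorem 3.1.

For the second claim, we may assume that $D$ exceeds a large universal constant. Otherwise the range $1\le m\le cD$ is empty once $c$ is small enough.

Fix $\varepsilon=1/2$. We choose universal constants $h\ge16$, an integer $K\ge2$ and $c_1>0$, in this order. Put

$$m_0=\lfloor c_1D\rfloor,\qquad d=Km_0,\qquad H=h\sqrt d.$$

If $c_1$ is small enough in terms of $h$ and $K$, then $2d\le D-1$, and so $H_{2d}\ge H_{D-1}>\sqrt{D-1}$. Decreasing $c_1$ further ensures that Lemma A.2 applies with this value of $H$.

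We claim that $q_{m_0}\ge e^{-\eta_0m_0}$. If $b>H/8$, then $b>2\sqrt{m_0}$. A single point of $S$ then gives $q_{m_0}\ge3/4$ by Markov's inequality, which suffices because $m_0$ is large.

Otherwise, use Lemmas A.3 and A.4. By assertion 2 of Lemma A.3, the unit vector $Jx/|Jx|$ is within $C/h$ of $(0,\theta)$ for $\mu_{G,\theta}$-almost every $x$. Choose $h$ so large that $|\langle\theta,\theta'\rangle|\le1/h$ implies $\kappa(x,x')\le e^{\eta_0/2}$. By assertion 1, these pairs contribute at most $16e^{\eta_0m_0/2}$ to $\mathbb E\iint\kappa^{m_0}$.

By assertion 1 and (F5), the remaining pairs have expected mass at most $32e^{-3d/h^2}$. Hölder's inequality and Lemma A.4 bound their contribution by

$$\big((Ch)^d\big)^{1/K}\big(32e^{-3d/h^2}\big)^{1-1/K}\le32\big(Ch\,e^{-3(K-1)/h^2}\big)^{m_0}.$$

Choose $K$ so that this is at most $32$. Lemma A.4 now gives

$$q_{m_0}\ge\frac{e^{-\eta_0m_0/2}}{192}\ge e^{-\eta_0m_0},$$

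since $m_0$ is large. This proves the claim. Lemma B.1 completes the proof, because $m_0\ge c_1D/2$. ∎

## Appendix C. Proofs of Corollaries 3.4 and 3.5

**Proof of Corollary 3.4.** For $r>0$, map $T$ into $\mathbb S^n$ by

$$\varphi_r(x)=\frac{(1,rx)}{\sqrt{1+r^2|x|^2}}.$$

As $r\to0$, the ratio $|\varphi_r(x)-\varphi_r(y)|/(r|x-y|)$ tends to $1$ uniformly over distinct $x,y\in T$. Applying (F3) to $\varphi_r$ and its inverse gives $H_s(\varphi_r(T),0)/r\to H_s(T,0)$.

The kernel of a Gaussian matrix $(\xi,A)$ meets $\varphi_r(T)$ exactly when $-\xi\in rAT$. By monotone convergence,

$$r^{-m}q_m(\varphi_r(T),0)=(2\pi)^{-m/2}\,\mathbb E\int_{AT}e^{-r^2|y|^2/2}\,dy\ \longrightarrow\ (2\pi)^{-m/2}\,\mathbb E\operatorname{vol}_m(AT).$$

Apply Theorem 3.1 to $\varphi_r(T)$, divide by $r$, and let $r\to0$. ∎

**Proof of Corollary 3.5.** By (F3), $H_s(\varphi(S),b)\le LH_s(S,b)$ for every $s\ge1$. With $D=D(S,b)$ and $d=\lceil L^2\rceil D$,

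$$H_d(\varphi(S),b)\le LH_D(S,b)\le L\sqrt D\le\sqrt d.\qquad∎$$
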